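# Satisfiability of Short Circuit Logic with Quantum Side-Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Measuring a quantum system yields a truth value and changes the system, and repeating the measurement at once changes nothing further. A measurement therefore behaves like an atom of contractive Short Circuit Logic, whose satisfiability problem can be solved in linear time. Its outcome is random, however, so a formula may be possibly, probably or certainly true.

In this paper, the complexity of all three notions of satisfiability is determined. Atoms are interpreted as arbitrary two-outcome projective measurements on one system of unrestricted dimension. Satisfiability with positive probability coincides with contractive satisfiability. Satisfiability with probability one is polynomial-time equivalent to the feasibility of succinctly given homogeneous semidefinite programs, so it is EXP-hard and lies in EXPSPACE. Approximating the highest attainable probability, to constant or inverse polynomial additive error, is PSPACE-complete. This last result already holds for formulas with three atoms, whereas formulas with two atoms can be handled in polynomial time.

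# 1 Introduction

A test in a program asks a question, but it may also change the answer to the next one. In ordinary programming such side-effects can be avoided with some discipline. When the test is a quantum measurement, they are imposed by physics.

Take the following fragment, in which `measure(p, d)` tests whether the photon `p` is polarised at `d` degrees.

```
photon p
boolean a() { return measure(p, 0) }
boolean b() { return measure(p, 45) }

if ( a() && (b() || true) && !a() ) { print("Flipped") }
else { print("Stuck") }
```

The condition is a contradiction in propositional logic. Yet a photon that starts at 0 degrees is disturbed by `b()`, and "Flipped" is printed half of the time. With ordinary side-effects we could do better and turn the else-branch into dead code, by letting `b()` overwrite the variable that `a()` reads. We will see that no choice of projective measurements achieves this, however large the system.

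Short Circuit Logic [2, 3] describes left-to-right evaluation of formulas whose atoms have side-effects. In *Satisfiability of Short Circuit Logic* [1], In 't Veld asks how the type of side-effect changes satisfiability. His five logics give three kinds of satisfiability, of which two take linear time and one is NP-complete. In each case, all that matters is which sequences of truth values can occur. Measurements allow the same sequences as contractive side-effects do, but they also constrain the probabilities of these sequences. This raises three questions:

- *Which formulas can be made true at all?*
- *Which formulas can be made true with certainty?*
- *Which formulas can be made true with high probability?*

The first question has the contractive answer (Proposition 3.5). The second is equivalent to succinct semidefinite feasibility, and is therefore decidable but EXP-hard (Theorem 4.9). The third is PSPACE-complete, already for three atoms (Theorem 5.9). For two atoms, all three can be answered in polynomial time (Proposition 3.6).

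Logics of successive measurements go back to Mittelstaedt and Stachow; see [4]. The closest earlier work concerns temporal quantum correlations. Fritz [5] characterises the statistics of two repeated two-outcome measurements, and expects more measurements to be much harder. Budroni, Moroder, Kleinmann and Gühne [6], building on [7], describe any number of measurements by a semidefinite program, whose size is exponential in the length of the experiment. These works do not give complexity lower bounds or a polynomial space algorithm. For spatially separated measurements, the corresponding approximation problem is undecidable [8]. Other quantum forms of satisfiability [9, 10, 11] use lattice operations or commuting operators, and have no side-effects.

Chapter 2 collects definitions and known results, and Chapter 3 introduces quantum evaluation. Chapter 4 treats certain satisfiability, Chapter 5 treats probable satisfiability, and Chapter 6 returns to the questions above.

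# 2 Preliminaries

## 2.1 Formulas and Trees

We fix a countably infinite set $\mathcal A$ of atoms, and identify the truth values $\mathrm T$ and $\mathrm F$ with $1$ and $0$. The symbols $\wedge$ and $\vee$ always denote the left-sequential short-circuit connectives. *Formulas* are given by
$$x ::= \mathrm T \mid a \mid \neg x \mid x\wedge x \qquad (a\in\mathcal A),$$
with $\mathrm F=\neg \mathrm T$ and $x\vee y=\neg(\neg x\wedge\neg y)$. The number of symbols in $x$ is $|x|$.

The formulas $x^\top=x\vee \mathrm T$ and $x^\bot=x\wedge \mathrm F$ evaluate $x$ and ignore its result. We write $\bigwedge^k x$ and $\bigvee^k x$ for the conjunction and disjunction of $k$ copies of $x$.

The *evaluation tree* $\mathrm{se}(x)$ has atoms at its inner nodes and truth values at its leaves. The tree of $\mathrm T$ is a single $\mathrm T$ leaf. The tree of $a$ has root $a$, with a $\mathrm T$ leaf on its true branch and an $\mathrm F$ leaf on its false branch. Negation exchanges the two kinds of leaf, and $\mathrm{se}(x\wedge y)$ arises from $\mathrm{se}(x)$ by replacing each $\mathrm T$ leaf with $\mathrm{se}(y)$. Both connectives are associative on trees.

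A *path* is a finite sequence of pairs $(a,\beta)\in\mathcal A\times\{0,1\}$. We identify a node $w$ with the path leading to it. The root is $\epsilon$, and the children of $w$ are $w0$ and $w1$. The *$\mathrm T$-paths* and *$\mathrm F$-paths* of $x$ are the leaves of the two kinds. They have length at most $|x|$, and one can walk down the tree in polynomial time without building it.

A path is *repetition-proof* if adjacent pairs with the same atom have the same truth value. The following theorem may be read as a definition of static and contractive satisfiability.

**Theorem 2.1** ([1]). *$\mathbf{SAT}_{\mathbf{st}}(x)$ holds if and only if $x$ is satisfiable in propositional logic. $\mathbf{SAT}_{\mathbf{cr}}(x)$ holds if and only if $x$ has a repetition-proof $\mathrm T$-path.*

## 2.2 Results from Complexity Theory

A *game* consists of Boolean variables $z_1,\dots,z_n$, each marked *random* or *chosen*, and $m$ clauses over them. The variables receive values in order. A random variable is set by a fair coin, and a chosen variable by a strategy that sees the earlier values. The game is won if all clauses hold.

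**Theorem 2.2** ([12]). *It is PSPACE-hard to distinguish games that some strategy always wins from games that no strategy wins with probability above $1/2$.*

This is IP = PSPACE with public coins and perfect completeness. The verifier's final check is turned into clauses by appending one chosen variable per gate. We may assume that $m$ is a power of two and that no variable occurs twice in a clause.

**Theorem 2.3** ([13, 14]). *A promise problem lies in PSPACE if it has a single-prover quantum interactive proof whose completeness and soundness bounds are polynomial-time computable and differ by an inverse polynomial.*

**Theorem 2.4** ([15, 16]). *Solvability of a system of integer polynomial equations and inequalities over $\mathbb R$ is decidable in polynomial space. For a fixed number of variables, with degrees written in unary, it is decidable in polynomial time.*

Lastly, evaluating a succinctly described Boolean circuit is EXP-complete; see [17, Section 2.2]. Here a small circuit, given the index of a gate, returns its type and its inputs.

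# 3 Evaluation and Satisfiability

## 3.1 Quantum Valuation Algebras

In a valuation algebra, an atom returns a truth value and moves the current valuation to a new one. We let both steps follow the usual rule for projective measurements.

**Definition 3.1.** A *quantum valuation algebra* is a non-zero complex Hilbert space $\mathcal H$ with an orthogonal projector $E_a$ for each atom $a$. Its *valuations* are the unit vectors. Put $E_a^1=E_a$ and $E_a^0=1-E_a$. For a path $P=\langle(a_1,\beta_1),\dots,(a_n,\beta_n)\rangle$, put
$$K_P=E_{a_n}^{\beta_n}\cdots E_{a_1}^{\beta_1}.$$
The *evaluation* of $x$ at $\psi$ is $x/\psi=\sum_P\|K_P\psi\|^2$, where $P$ ranges over the $\mathrm T$-paths of $x$.

Thus $a$ yields $\beta$ with probability $\|E_a^\beta\psi\|^2$, and its side-effect is to replace $\psi$ by the normalisation of $E_a^\beta\psi$. The number $x/\psi$ is the probability that $x$ yields $\mathrm T$. By induction on a tree, summing over all of its leaves gives
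$$\sum_P K_P=1,\qquad \sum_P K_P^*K_P=1. \tag{1}$$

**Definition 3.2.** The *value* $\mathrm{val}(x)$ is the supremum of $x/\psi$ over all quantum valuation algebras and valuations. The formula $x$ is *certainly satisfiable*, written $\mathbf{SAT}_{\mathbf q}(x)$, if $x/\psi=1$ for some algebra and valuation.

The projectors are not part of the input. They are what we search for, just as one searches for truth values in propositional satisfiability.

## 3.2 Satisfiability

In [1], a single path suffices to construct a valuation algebra. Here we need a vector at every node of the tree. The next proposition is the construction of [6, 7], adapted to trees.

**Definition 3.3.** A family of vectors $(v_w)$, indexed by the nodes of a tree, is *admissible* if

a. $v_w=v_{w0}+v_{w1}$ for every inner node $w$;

b. $v_{w1}\perp v_{w'0}$ whenever the inner nodes $w$ and $w'$, possibly equal, carry the same atom.

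**Proposition 3.4.** *A family is admissible if and only if $v_w=K_wv_\epsilon$ for all $w$, for some choice of projectors. Consequently, $\mathrm{val}(x)$ is attained in dimension at most $2^{|x|}$, and $\mathbf{SAT}_{\mathbf q}(x)$ is equivalent to $\mathrm{val}(x)=1$.*

*Proof.* The vectors $K_wv_\epsilon$ are clearly admissible. Conversely, let $E_a$ project onto the span of the $v_{w1}$ for which $w$ carries $a$. For each such $w$ we have $E_av_{w0}=0$ by (b), and hence $E_a^\beta v_w=v_{w\beta}$ by (a).

The construction takes place in the span of the leaf vectors, which has dimension at most $2^{|x|}$. In bounded dimension the supremum is attained, by compactness. ∎

**Proposition 3.5.** *We have $\mathrm{val}(x)>0$ if and only if $\mathbf{SAT}_{\mathbf{cr}}(x)$. Moreover,*
$$\mathbf{SAT}_{\mathbf{st}}(x)\Rightarrow\mathbf{SAT}_{\mathbf q}(x)\Rightarrow\mathbf{SAT}_{\mathbf{cr}}(x).$$

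*Proof.* If $P$ is not repetition-proof, then $K_P=0$. For the converse, let the atoms of $x$ project onto lines in a plane, at distinct angles in $[0,\pi/2)$. Along a repetition-proof path, consecutive projectors have rank one and are not orthogonal, so their product is non-zero. Finally, a propositional assignment is a quantum valuation algebra of dimension one. ∎

## 3.3 Two Atoms

**Proposition 3.6.** *Given a formula $x$ with at most two distinct atoms and a rational number $\alpha$, one can decide in polynomial time whether $\mathrm{val}(x)\ge\alpha$.*

*Proof.* For operators $Y$ and $Z$, define
$$\begin{aligned}
M(\mathrm T;Y,Z)&=Y,& M(a;Y,Z)&=E_a^1YE_a^1+E_a^0ZE_a^0,\\
M(\neg x;Y,Z)&=M(x;Z,Y),& M(x\wedge y;Y,Z)&=M(x;M(y;Y,Z),Z).
\end{aligned}$$
By induction, $M(x;Y,Z)$ is the sum of $K_P^*YK_P$ over the $\mathrm T$-paths and $K_P^*ZK_P$ over the $\mathrm F$-paths. Hence $x/\psi=\langle\psi,M(x;1,0)\psi\rangle$.

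By Jordan's lemma (see [18]), a finite-dimensional space with two projectors is an orthogonal sum of invariant subspaces of dimension at most two. It suffices to maximise over one summand. The one-dimensional summands are the four propositional assignments. On an irreducible two-dimensional summand, we may assume that the atoms project onto $(1,0)$ and onto a real unit vector $(p,q)$.

The recursion visits each subformula once. It computes $M(x;1,0)$ as a real symmetric matrix whose entries are integer polynomials in $p$ and $q$, with degree and coefficient length $O(|x|)$. We may take $\psi$ real, so Theorem 2.4 applies with four variables. ∎

# 4 Certain Satisfiability

## 4.1 Semidefinite Feasibility

**Definition 4.1.** An instance of **SuccinctSDP** is a Boolean circuit describing symmetric matrices $A_j$. Given $j,s,t\in\{0,1\}^n$ with $s\le t$, it returns the entry $A_j(s,t)=A_j(t,s)\in\{-1,0,1\}$. The question is whether some non-zero real positive semidefinite matrix $G$ satisfies
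$$\sum_{s,t}A_j(s,t)\,G(s,t)=0\qquad\text{for all } j. \tag{2}$$

The hardness of this problem follows from the standard linear program for circuit evaluation. A similar propagation argument appears in [17].

**Proposition 4.2.** *SuccinctSDP is EXP-hard and lies in EXPSPACE.*

*Proof.* For the upper bound, write out all equations, substitute $G=B^{\mathsf T}B$, require trace one, and apply Theorem 2.4.

With diagonal $A_j$, we can express homogeneous linear equations in non-negative unknowns, namely the diagonal entries of $G$. Given a succinct circuit, take an unknown $r$, and unknowns $p_{o,0},p_{o,1}$ with sum $r$ for each gate $o$. If $o$ is the constant $\beta$, require $p_{o,1-\beta}=0$. If $o=\mathrm{op}(o',o'')$, add unknowns $q_{o,\beta,\gamma}$ and require
$$\sum_\gamma q_{o,\beta,\gamma}=p_{o',\beta},\qquad \sum_\beta q_{o,\beta,\gamma}=p_{o'',\gamma},\qquad \sum_{\mathrm{op}(\beta,\gamma)=\delta}q_{o,\beta,\gamma}=p_{o,\delta}.$$
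Require unused diagonal entries to vanish.

By induction, $p_{o,\beta}$ equals $r$ if $\beta$ is the value of $o$, and $0$ otherwise. All unknowns vanish if $r=0$. After adding $p_{o,0}=0$ for the output gate, a non-zero solution exists exactly when the output is $1$. ∎

**Proposition 4.3.** *$\mathbf{SAT}_{\mathbf q}$ reduces to SuccinctSDP in polynomial time.*

*Proof.* By Proposition 3.4, $\mathbf{SAT}_{\mathbf q}(x)$ holds exactly when some non-zero admissible family vanishes at all $\mathrm F$ leaves. Such a family necessarily has $v_\epsilon\ne0$. Real vectors suffice, since a complex space is also a real space with inner product $\mathrm{Re}\langle\cdot,\cdot\rangle$.

Let $G$ be the Gram matrix of the family. The conditions are $\|v_w-v_{w0}-v_{w1}\|^2=0$ for (a), $2\langle v_{w1},v_{w'0}\rangle=0$ for (b), and $\|v_w\|^2=0$ at the $\mathrm F$ leaves. Each has the form (2). Encode nodes and conditions by bit strings of a common polynomial length, and require $G(s,s)=0$ when $s$ encodes no node. Every coefficient can be computed in polynomial time by walking down the tree. ∎

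## 4.2 Forbidden Paths

For the converse, a short formula must control exponentially many vectors. This is possible because a test that is certain to succeed *after* some evaluations was also certain to succeed before them.

Let $S(x)$ be the intersection of the kernels of $K_P$ over all $\mathrm F$-paths $P$ of $x$. This is a subspace, and its unit vectors are the valuations with $x/\psi=1$. For a path $P$, let $[P]$ be the conjunction of its literals, in order. Then $S(a)=\operatorname{ran}E_a$ and $S(\neg[P])=\ker K_P$.

**Proposition 4.4.** *We have $S(x\wedge y)\subseteq S(x)\cap S(y)$. Moreover, if $\psi\in S(a^\top\wedge y)$, then $E_a\psi\in S(y)$.*

*Proof.* The $\mathrm F$-paths of $x\wedge y$ are those of $x$, together with the $\mathrm T$-paths of $x$ followed by an $\mathrm F$-path of $y$. So if $\psi\in S(x\wedge y)$, then $\psi\in S(x)$, and $K_P\psi\in S(y)$ for every $\mathrm T$-path $P$ of $x$. This gives the second claim. By (1), these vectors $K_P\psi$ sum to $\psi$, which gives the first. ∎

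**Definition 4.5.** Let $B_0\subseteq B$ be finite sets of atoms, $\mathcal P$ a finite set of paths over $B$, and $d$ a natural number. The formula that *requires* $B_0$ and *forbids* $\mathcal P$ to depth $d$ is
$$\Big(\bigwedge_{a\in B_0}a\Big)\wedge{\bigwedge}^{d}\Big(\bigwedge_{a\in B}a^\top\Big)\wedge\Big(\bigwedge_{P\in\mathcal P}\neg[P]\Big).$$
For a valuation $\psi$, let $W_d$ be the span of the vectors $E_{a_i}\cdots E_{a_1}\psi$ with $0\le i\le d$ and $a_1,\dots,a_i\in B$.

**Proposition 4.6.** *Let $x$ be this formula.*

a. *If $E_a\psi=\psi$ for all $a\in B_0$, and $K_P=0$ for all $P\in\mathcal P$, then $x/\psi=1$.*

b. *If $x/\psi=1$, then $E_a\psi=\psi$ for all $a\in B_0$, and $K_P$ vanishes on $W_d$ for all $P\in\mathcal P$.*

*Proof.* Every $\mathrm F$-path of $x$ either fails within the first part or ends with a member of $\mathcal P$. This proves (a).

For (b), remove the conjuncts from left to right using Proposition 4.4. At each conjunct $a^\top$, we may either keep the current vector or apply $E_a$ to it. So in each of the $d$ rounds we may apply any one projector, or none. Every spanning vector of $W_d$ therefore lies in $S(\bigwedge_P\neg[P])$, which is contained in each $\ker K_P$. ∎

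## 4.3 Qubits

We now use forbidden paths to force the presence of $N$ qubits. The tool is the magic square of Mermin and Peres [19], whose ability to enforce anticommutation is well known.

For each $i\le N$, take nine atoms arranged in a square. Write their reflections $2E_a-1$ as on the left below. The standard solution on two qubits, in terms of the Pauli matrices, is on the right.
$$\begin{matrix}R_1&R_2&R_3\\R_4&R_5&R_6\\R_7&R_8&R_9\end{matrix}\qquad\qquad
\begin{matrix}X\otimes 1&1\otimes X&X\otimes X\\1\otimes Z&Z\otimes 1&Z\otimes Z\\X\otimes Z&Z\otimes X&Y\otimes Y\end{matrix}$$
A *line* is a row or a column. Its sign $\sigma$ is $-1$ for the last column and $+1$ otherwise. Let $\mathcal P_N$ consist of the following paths:

- for distinct atoms $a,a'$ on one line or in different squares, the paths $\langle(a,1),(a',1),(a,0)\rangle$ and $\langle(a,0),(a',1),(a,1)\rangle$;
- for each line, read in increasing order, the four paths in which the product of the signs $2\beta-1$ is $-\sigma$.

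All these paths have $K_P=0$ if each square is given the standard solution on its own pair of qubits. We call the atoms in positions 1 and 5 of the $i$-th square $\xi_i$ and $\zeta_i$.

**Lemma 4.7.** *Suppose that $K_P$ vanishes on $W_{2N+3}$ for all $P\in\mathcal P_N$. Then $\psi$ lies in a subspace $W\subseteq W_{2N}$ that is invariant under all $E_{\xi_i}$ and $E_{\zeta_i}$. Moreover, there is a unitary identification $W\cong(\mathbb C^2)^{\otimes N}\otimes\mathcal K$ under which $\zeta_i$ projects qubit $i$ onto $|1\rangle$, and $\xi_i$ projects it onto $|0\rangle+|1\rangle$.*

*Proof.* For projectors $E,E'$ we have $EE'-E'E=EE'(1-E)-(1-E)E'E$. For a line with reflections $R,R',R''$, the operator $R''R'R-\sigma$ is $-2\sigma$ times the sum of its four forbidden operators $K_P$. So on $W_{2N+3}$ the reflections on a line commute and satisfy $R'R=\sigma R''$, and reflections from different squares commute.

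On $W_{2N}$, each square now satisfies
$$\begin{aligned}
R_1R_5&=R_4(R_4R_1)(R_5R_2)R_2=R_4R_7R_8R_2=R_4R_9R_2,\\
R_5R_1&=R_4(R_4R_5)(R_1R_2)R_2=R_4R_6R_3R_2=-R_4R_9R_2.
\end{aligned}$$
Indeed, $R^2=1$ holds everywhere, and each other replacement has at most three reflections to its right. Thus the reflections $X_i$ of $\xi_i$ and $Z_i$ of $\zeta_i$ anticommute on $W_{2N}$.

Let $W\subseteq W_{2N}$ be spanned by the vectors $X_1^{\alpha_1}\cdots X_N^{\alpha_N}Z_1^{\beta_1}\cdots Z_N^{\beta_N}\psi$, with exponents in $\{0,1\}$. An extra factor $X_i$ or $Z_i$ on the left can be moved into its place, up to sign, using only relations on $W_{2N}$. So $W$ is invariant, and the Pauli relations hold on it. These relations present the full matrix algebra on $N$ qubits, whose finite-dimensional $*$-representations all have the stated form. ∎

**Corollary 4.8.** *Both implications in Proposition 3.5 are strict. There are certainly satisfiable formulas of size $O(N^2)$ that require dimension at least $2^N$.*

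*Proof.* The formula forbidding $\mathcal P_N$ to depth $2N+3$ is certainly satisfiable, and by Lemma 4.7 only in dimension at least $2^N$. In particular, it is not propositionally satisfiable.

The formula $a\wedge b^\top\wedge\neg a$ from the introduction has a repetition-proof $\mathrm T$-path. By Proposition 4.4, however, its subspace $S$ lies in $S(a)\cap S(\neg a)=\{0\}$. ∎

## 4.4 Satisfiability and Feasibility

With qubits available, a single forbidden path can express all of the equations (2).

**Theorem 4.9.** *$\mathbf{SAT}_{\mathbf q}$ and SuccinctSDP are equivalent under polynomial-time many-one reductions. In particular, $\mathbf{SAT}_{\mathbf q}$ is EXP-hard and lies in EXPSPACE.*

*Proof.* By Propositions 4.2 and 4.3, it remains to turn an instance $(A_j)$ into a formula. Take $N=3n+1$ squares. Write the basis vectors of the $N$ qubits as $|j,s,t,e\rangle$, with $j,s,t\in\{0,1\}^n$ and $e\in\{0,1\}$.

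Build a Boolean circuit with binary gates, input $(j,s,t,e)$, and two output gates $g$ and $h$. The gate $g$ is true when $A_j(s,t)=(-1)^e$, and $h$ is true when $s=t$ and $e=0$. Represent the input wires by the atoms $\zeta_i$, and each gate by a new atom. Add one more atom $f$.

Our formula requires $f$, and the atoms $\xi_i$ for the qubits of $j$, $t$ and $e$. It forbids the following paths to depth $2N+3$:

1. the paths in $\mathcal P_N$;
2. for each gate $o=\mathrm{op}(o',o'')$, the four paths $\langle(o',\beta),(o'',\gamma),(o,1-\mathrm{op}(\beta,\gamma))\rangle$;
3. for each qubit $i$ of $j$, the path $\langle(f,1),(\zeta_i,1),(f,0)\rangle$;
4. the path $Q$ consisting of $(f,1)$, then $(g,1)$, then $(\xi_i,1)$ for each qubit $i$ of $s$, then $(\xi_N,0)$ for the qubit $e$, then $(h,1)$, and finally $(f,1)$.

This formula has polynomial size. Let $Q'$ be $Q$ without its first and last pair.

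One calculation serves both directions. Suppose that the atoms $\xi_i$ and $\zeta_i$ act as in Lemma 4.7, and that each gate atom projects onto the basis vectors at which the gate is true. Given vectors $u_s\in\mathcal K$, put
$$\psi_j=\sum_{s,t,e}|j,s,t,e\rangle\otimes u_s .$$
After $g$, the path $Q'$ sends $|s\rangle$ to $2^{-n}\sum_{s'}|s'\rangle$, and $|e\rangle$ to $\frac12(-1)^e(|0\rangle-|1\rangle)$. Then $h$ keeps the terms with $s'=t$ and last bit $0$. Since $\sum_e(-1)^eg(j,s,t,e)=A_j(s,t)$, we obtain
$$K_{Q'}\psi_j=2^{-n-1}\sum_t|j,t,t,0\rangle\otimes\sum_sA_j(s,t)u_s .$$
This vector is orthogonal to $\psi_{j'}$ for $j'\ne j$, and
$$\langle\psi_j,K_{Q'}\psi_j\rangle=2^{-n-1}\sum_{s,t}A_j(s,t)\langle u_t,u_s\rangle. \tag{3}$$

Suppose that $G$ is a solution. Give each square the standard solution, regarding its second qubit as part of $\mathcal K$. Choose vectors $u_s\in\mathcal K$ with Gram matrix $G$. Interpret the gate atoms as above, and let $E_f$ project onto the span of the $\psi_j$. Paths of the first three kinds have $K_P=0$, and $K_Q=E_fK_{Q'}E_f=0$ by (3). The required atoms fix the non-zero vector $\sum_j\psi_j$. By Proposition 4.6a, the formula is certainly satisfiable.

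Conversely, suppose that the formula is certain at $\psi$. Proposition 4.6b and Lemma 4.7 give a space $W$ on which all forbidden operators vanish. By induction over the circuit, the gate atoms act on $W$ as assumed above. Indeed, if $\beta$ and $\gamma$ are the values of $o'$ and $o''$ at $(j,s,t,e)$, then $E_{o'}^\beta$ and $E_{o''}^\gamma$ fix each vector $|j,s,t,e\rangle\otimes u$. The corresponding path of the second kind shows that $E_o^{\mathrm{op}(\beta,\gamma)}$ fixes it too.

The required atoms $\xi_i$ force $\psi=\sum_j\psi_j$ for certain vectors $u_s$, not all zero. The subspace $W\cap\operatorname{ran}E_f$ contains $\psi$. By the paths of the third kind, it is invariant under $E_{\zeta_i}$ for each qubit $i$ of $j$, so it contains every $\psi_j$. Now $K_Q\psi_j=0$ shows that (3) is zero. Hence $G(s,t)=\mathrm{Re}\langle u_t,u_s\rangle$ is a solution. ∎

# 5 Probable Satisfiability

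The previous chapter relied on probabilities being exactly one. We now allow an error, and the problem drops to polynomial space.

## 5.1 An Interactive Proof

A prover can present an admissible family as a single quantum state, in the manner of Kitaev's history states [20]. Condition (b) of Definition 3.3 concerns exponentially many pairs of nodes. We test them all at once, by asking the prover to recover an outcome when it is told only which atom was evaluated.

**Theorem 5.1.** *Given a formula $x$ and a positive integer $t$ in unary, $\mathrm{val}(x)$ can be computed to within $1/t$ in polynomial space.*

*Proof.* It suffices to distinguish $\mathrm{val}(x)\ge\alpha+1/t$ from $\mathrm{val}(x)\le\alpha$, for given $t$ and rational $\alpha$. Put $D=|x|$. Extend $\mathrm{se}(x)$ to a complete tree of depth $D$ by adding evaluations whose results are ignored. Let $\lambda(w)$ be the atom at $w$.

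The prover sends a register whose basis states are the nodes. The verifier rejects strings that encode no node. For a small $\eta\le1/2$, it runs test 3 below with probability $\eta$, and each other test with probability $(1-\eta)/2$.

1. Choose $i\in\{0,\dots,D-1\}$ uniformly. Measure the projector onto the span of the orthonormal vectors $(|w\rangle-|w0\rangle-|w1\rangle)/\sqrt3$ with $|w|=i$. Reject if the outcome is positive.
2. Measure the node, and accept if it is the root. If it is $w\beta$, send the atom $\lambda(w)$ to the prover, and accept if the reply is $\beta$.
3. Measure the node, and accept if it is a $\mathrm T$ leaf.

These tests can be carried out in polynomial time with exponentially small error.

Take an algebra and a valuation $\psi$ attaining the value. The prover can prepare $(D+1)^{-1/2}\sum_w|w\rangle\otimes K_w\psi$, keep the second factor, and answer $a$ by measuring $E_a$. It always passes tests 1 and 2, so it is accepted with probability
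$$\omega=1-\eta+\eta\,\frac{\mathrm{val}(x)}{D+1}.$$

Now consider any prover. Write the valid part of the joint state as $\sum_w|w\rangle\otimes v_w$, so that $\sum_w\|v_w\|^2\le1$. After enlarging the prover's space, its reply to $a$ is given by a projector $E_a$. These projectors form a quantum valuation algebra. For inner nodes $w$, put $r_w=v_w-v_{w0}-v_{w1}$, and let
$$\delta^2=\sum_w\|r_w\|^2+\sum_{w,\beta}\|E_{\lambda(w)}^{1-\beta}v_{w\beta}\|^2 .$$
Test 1 rejects with probability at least the first sum divided by $3D$, and test 2 with probability at least the second sum. Together they contribute at least $\delta^2/(12D)$ to the probability of rejection.

With $E=E_{\lambda(w)}$, we have
$$v_{w\beta}-E^\beta v_w=E^{1-\beta}v_{w\beta}-E^\beta v_{w(1-\beta)}-E^\beta r_w .$$
Taken over all $w$ on one level and both $\beta$, each term on the right has $\ell^2$-norm at most $\delta$. The map $v\mapsto(E^0v,E^1v)$ is an isometry, so induction gives
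$$\Big(\sum_{|w|=i}\|v_w-K_wv_\epsilon\|^2\Big)^{1/2}\le3i\delta\le 3D\delta. \tag{4}$$

Some level satisfies $\sum_{|w|=i}\|v_w\|^2\le1/(D+1)$. By (1) and (4), it follows that $\|v_\epsilon\|\le(D+1)^{-1/2}+3D\delta$. Let $p$ be the probability of passing test 3. Applying (4) to the leaves,
$$\sqrt p\le\sqrt{\mathrm{val}(x)}\,\|v_\epsilon\|+3D\delta\le\sqrt{\mathrm{val}(x)/(D+1)}+6D\delta .$$
The square roots at both ends are at most one, so $p\le\mathrm{val}(x)/(D+1)+12D\delta$. The prover is therefore accepted with probability at most
$$\omega+12\eta D\delta-\frac{\delta^2}{12D}\le\omega+432\,\eta^2D^3 .$$

Take $\eta=1/(864\,tD^3(D+1))$. The two cases are then separated by $\eta/(2t(D+1))$, and Theorem 2.3 applies. ∎

*Remark.* We only used that the tree has polynomial depth and can be walked in polynomial time. The theorem thus holds for every deterministic polynomial-time procedure that adaptively calls two-outcome projective measurements, even when there are exponentially many to choose from.

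## 5.2 Coins

For the lower bound, a formula will play the verifier in a game, using only three atoms $a$, $b$ and $c$. A formula has no coins of its own, so it must obtain them from an algebra that it cannot trust. The key is the identity
$$E_a^0E_b^1E_a^1=-E_a^0E_b^0E_a^1, \tag{5}$$
which holds because $E_a^0E_a^1=0$. Fritz [5, Propositions 2.1 and 2.2] observed that $b$ is unbiased whenever $a$ changes across it, even after further postselection. We will use that the two outcomes leave the same state behind, so that the coin is hidden from the algebra.

Call a positive trace-class operator $\rho$ a *state*, without requiring trace one. Put $\Phi_x(\rho)=\sum_PK_P\rho K_P^*$, summed over the $\mathrm T$-paths of $x$. Then $x/\psi=\operatorname{tr}\Phi_x(|\psi\rangle\langle\psi|)$. The map $\Phi_x$ never increases the trace, and it preserves the trace if $x$ has no $\mathrm F$-paths. Also,
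$$\Phi_{x\wedge y}=\Phi_y\Phi_x,\qquad\Phi_{x\vee y}=\Phi_x+\Phi_y\Phi_{\neg x}.$$

**Definition 5.2.** Fix a number $k\ge8$, and define
$$\begin{aligned}
\mathsf{Up}&={\bigvee}^k(b^\top\wedge a),&\mathsf{Flip}&={\bigvee}^k\big(a\wedge(b\vee a^\bot)\wedge\neg a\big),\\
\mathsf{Down}&={\bigvee}^k(b^\top\wedge\neg a),&\mathsf{Toss}(x,y)&=\mathsf{Up}\wedge\big((\mathsf{Flip}\wedge x^\top)\vee(\neg a\wedge y)\big).
\end{aligned}$$

On heads, $\mathsf{Toss}(x,y)$ evaluates $x$ and yields $\mathrm T$. On tails, it yields the result of $y$. If it reaches neither $x$ nor $y$, it yields $\mathrm F$, and we say that it *aborts*.

**Lemma 5.3.** *In every quantum valuation algebra, the map $\Lambda=\Phi_{\mathsf{Flip}}\Phi_{\mathsf{Up}}$ satisfies*
$$\Phi_{\mathsf{Toss}(x,y)}=(\Phi_{x^\top}+\Phi_y)\Lambda,\qquad\operatorname{tr}\Lambda(\rho)\le\tfrac12\operatorname{tr}\rho .$$

*Proof.* After $\mathsf{Up}$ succeeds, the state $\rho'$ is supported on $\operatorname{ran}E_a$. On such a state, a disjunct of $\mathsf{Flip}$ evaluates $a,b,a$, and there are three possibilities.

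- The atom $a$ stays true, and the disjunct yields $\mathrm F$. Call the resulting map on states $\Psi$.
- The atom $b$ is true and $a$ becomes false. The disjunct yields $\mathrm T$, with operator $L=E_a^0E_b^1E_a^1$.
- The atom $b$ is false and $a$ becomes false. The disjunct yields $\mathrm F$, with operator $-L$ by (5). All later disjuncts stop at their first $a$ and leave the state unchanged.

If the first case occurs $k$ times, then a subsequent $\neg a$ fails. Therefore
$$\Phi_{\mathsf{Flip}}(\rho')=\sum_{i<k}L\,\Psi^i(\rho')\,L^*=\Phi_{\neg a}\Phi_{\neg\mathsf{Flip}}(\rho').$$
This gives the identity. The inequality follows by taking $x=y=\mathrm T$. ∎

## 5.3 Signals

A cooperative algebra must be able to hear the verifier's moves, remember them, and reply. We show that three projectors suffice for this.

**Definition 5.4.** A *signal tree* is a finite rooted tree with labels $\tau(v)\in\{0,1\}$, in which each inner node has either one child or two children with different labels. Its algebra is the orthogonal sum of planes $\mathcal H_v$ with orthonormal bases $|v,0\rangle,|v,1\rangle$. The projectors are as follows:

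- $E_a$ projects onto the span of all $|v,1\rangle$;
- $E_b$ projects onto the span of all $\sqrt3\,|v,\tau(v)\rangle+|v,1-\tau(v)\rangle$;
- $E_c$ projects onto the span of all $|v,1\rangle+\sum_{v'}|v',0\rangle$, where $v$ is an inner node and $v'$ ranges over its children.

A valuation in $\mathcal H_v$ is said to be *at* $v$.

The atoms $a$ and $b$ preserve each $\mathcal H_v$, and their statistics reveal its label. The atom $c$ moves between a node and its children.

**Definition 5.5.** Let $r$ be least with $(4/3)^r\ge k$, and define
$$\begin{aligned}
\mathsf{Read}&={\bigwedge}^k\,{\bigvee}^{2^r}\,{\bigwedge}^r(\mathsf{Up}\wedge b),\\
\mathsf{Send}_s&=\mathsf{Up}^\top\wedge\Big({\bigvee}^k\big(c^\top\wedge\neg a\wedge(\mathsf{Read}_s\vee\mathsf{Down}^\bot)\big)\Big)^\top,\\
\mathsf{Ask}&=\mathsf{Up}^\top\wedge\Big({\bigvee}^k(c^\top\wedge\neg a)\Big)^\top\wedge\mathsf{Read},
\end{aligned}$$
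where $\mathsf{Read}_1=\mathsf{Read}$ and $\mathsf{Read}_0=\neg\mathsf{Read}$.

These formulas have size polynomial in $k$, and $\mathsf{Send}_s$ has no $\mathrm F$-paths. For the analysis we also consider *watched* evaluation. This is ordinary evaluation, except that the label $\tau$ is measured projectively just before each occurrence of $\mathsf{Read}$.

**Lemma 5.6.** *There is a bound $\theta=2^{-\Omega(k)}$, independent of the signal tree, with the following properties.*

a. *From any valuation at $v$, $\mathsf{Read}$ yields $\tau(v)$ except with probability at most $\theta$, and a toss aborts with probability at most $\theta$.*

b. *Under watched evaluation from any valuation at $v$, the following hold except with probability at most $\theta$. If $v$ has two children, then $\mathsf{Send}_s$ ends at the child labelled $s$. If $v$ has one child, then $\mathsf{Ask}$ ends at that child and yields its label.*

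c. *Watching changes the probability that a formula $x$ yields $\mathrm T$ by at most $2|x|\sqrt\theta$.*

*Proof.* (a) Within $\mathcal H_v$, after $b$ has been evaluated, each outcome of $a$ has probability at least $1/4$. So $\mathsf{Up}$ and $\mathsf{Down}$ fail with probability at most $(3/4)^k$, and otherwise end in $|v,1\rangle$ and $|v,0\rangle$ respectively. From $|v,1\rangle$, evaluating $b$ and then $a$ makes $a$ false with probability $3/8$. A toss thus aborts with probability at most $(3/4)^k+(5/8)^k$.

From any valuation at $v$, the formula $\mathsf{Up}\wedge b$ succeeds with probability at most $1/4$ if $\tau(v)=0$, and at least $2/3$ if $\tau(v)=1$. In the first case, $\mathsf{Read}$ succeeds with probability at most $(2^r4^{-r})^k\le2^{-k}$. In the second, it fails with probability at most $k(1-(2/3)^r)^{2^r}\le ke^{-k}$.

(b) By (a), we may disregard errors of $\mathsf{Up}$, $\mathsf{Down}$ and $\mathsf{Read}$, at a total cost of $2^{-\Omega(k)}$. Let $v_0,v_1$ be the children of $v$, indexed by their labels. On the span of $|v,1\rangle$, $|v_0,0\rangle$ and $|v_1,0\rangle$, the projector $E_c$ is the matrix with all entries $1/3$.

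Suppose that a round of $\mathsf{Send}_s$ starts from $|v,1\rangle$ or $|v_{1-s},0\rangle$, as the first round does. After $c$, the evaluation of $a$ and the label measurement single out one of the three basis vectors. This vector is $|v_s,0\rangle$ with probability $1/9+1/9$, and then the round succeeds at $v_s$. Otherwise the round fails and ends in $|v,1\rangle$ or, after $\mathsf{Down}$, in $|v_{1-s},0\rangle$. So all rounds fail with probability at most $(7/9)^k$.

For $\mathsf{Ask}$, the relevant block of $E_c$ has all entries $1/2$. Each round reaches the child with probability $1/2$, and otherwise returns to $|v,1\rangle$. Then $\mathsf{Read}$ reports the label.

(c) The label measurement commutes with $E_a$ and $E_b$, so it may equally be made just after $\mathsf{Read}$. Insert these measurements one occurrence at a time, and suppose that the occurrence in question is reached with valuation $\psi$.

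For each leaf $P$ of $\mathrm{se}(\mathsf{Read})$, write $K_P\psi=g_P+h_P$, where $g_P$ is the component whose label agrees with the result. Since $K_P$ preserves every $\mathcal H_v$, part (a) gives $\sum_P\|h_P\|^2\le\theta$. The remainder of the evaluation accepts according to a quadratic form of norm at most one, and the new measurement only removes the cross terms between $g_P$ and $h_P$. The change is at most $2\sum_P\|g_P\|\|h_P\|\le2\sqrt\theta$. There are at most $|x|$ occurrences. ∎

## 5.4 Games and Formulas

A formula cannot store all the moves of a game. It therefore picks one clause in secret and checks only that clause, as in the hardness proof for partially observed decision processes [21].

Fix a game with $m=2^\ell$ clauses $C_j$, indexed by $j\in\{0,1\}^\ell$. The signal $0$ will announce a new play, and the signal $1$ will announce the next move.

**Definition 5.7.** Put $y_{j,n+1}=\mathrm F$. For $i\le n$, put $y_{j,i}=\mathsf{Send}_1\wedge y'_{j,i}$, where $y'_{j,i}$ is given by this table.

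| $z_i$ | occurrence in $C_j$ | $y'_{j,i}$ |
|---|---|---|
| chosen | positive | $\mathsf{Ask}\vee y_{j,i+1}$ |
| chosen | negative | $\neg\mathsf{Ask}\vee y_{j,i+1}$ |
| chosen | none | $\mathsf{Ask}^\bot\vee y_{j,i+1}$ |
| random | satisfied by $z_i=s$ | $\mathsf{Toss}(\mathsf{Send}_s,\ \mathsf{Send}_{1-s}\wedge y_{j,i+1})$ |
| random | none | $\mathsf{Toss}(\mathsf{Send}_0,\mathsf{Send}_1)\wedge y_{j,i+1}$ |

For $j\in\{0,1\}^\ell$ and for shorter strings $u$, define
$$\mathsf{Test}_j=\mathsf{Send}_0\wedge y_{j,1},\qquad \mathsf{Test}_u=\mathsf{Toss}(\mathrm T,\mathsf{Test}_{u0})\wedge\mathsf{Test}_{u1}.$$

Each recursively defined subformula is used once, so $\mathsf{Test}_\epsilon$ has size polynomial in $m$, $n$ and $k$.

**Lemma 5.8.** *If no strategy wins with probability above $1/2$, then every state $\rho$ of every quantum valuation algebra satisfies*
$$\operatorname{tr}\Phi_{\mathsf{Test}_\epsilon}(\rho)\le\Big(1-\frac1{2m}\Big)\operatorname{tr}\rho .$$

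*Proof.* For chosen $z_i$, put $\Gamma_i^1=\Phi_{\mathsf{Ask}}\Phi_{\mathsf{Send}_1}$ and $\Gamma_i^0=\Phi_{\neg\mathsf{Ask}}\Phi_{\mathsf{Send}_1}$. For random $z_i$, put $\Gamma_i^s=\Phi_{\mathsf{Send}_s}\Lambda\Phi_{\mathsf{Send}_1}$. These maps do not depend on $j$, and $\Gamma_i^0+\Gamma_i^1$ does not increase the trace. For random $z_i$, the two maps give equal traces. By Lemma 5.3, every row of the table satisfies
$$\Phi_{y_{j,i}}=\sum_{s\,:\,z_i=s\text{ satisfies }C_j}\Gamma_i^s+\sum_{\text{other }s}\Phi_{y_{j,i+1}}\Gamma_i^s. \tag{6}$$

Given a state $\sigma$ of trace one, generate an assignment as follows. Start from $\Phi_{\mathsf{Send}_0}(\sigma)$. At step $i$, with current state $\sigma'$, set $z_i=s$ with probability $\operatorname{tr}\Gamma_i^s(\sigma')$, and continue from the normalisation of $\Gamma_i^s(\sigma')$. With the remaining probability, stop, and set $z_i,\dots,z_n$ by fair coins.

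Each random variable is uniform given all earlier values, whether or not the process has stopped. The assignment is therefore distributed as a play of some randomised strategy, which does no better than the best deterministic one. So the expected number of satisfied clauses is at most $m-\frac12$.

By (6), $\operatorname{tr}\Phi_{\mathsf{Test}_j}(\sigma)$ is the probability that $C_j$ is satisfied by a value set before stopping. Scaling, we find for every state $\sigma$ that
$$\sum_j\operatorname{tr}\Phi_{\mathsf{Test}_j}(\sigma)\le(m-\tfrac12)\operatorname{tr}\sigma .$$

For $|u|<\ell$, Lemma 5.3 gives $\Phi_{\mathsf{Test}_u}=\Phi_{\mathsf{Test}_{u1}}(\mathrm{id}+\Phi_{\mathsf{Test}_{u0}})\Lambda$. Hence
$$\operatorname{tr}\Phi_{\mathsf{Test}_u}(\rho)\le\operatorname{tr}\Phi_{\mathsf{Test}_{u1}}(\Lambda\rho)+\operatorname{tr}\Phi_{\mathsf{Test}_{u0}}(\Lambda\rho).$$
The same state occurs in both terms. Iterating, we obtain
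$$\operatorname{tr}\Phi_{\mathsf{Test}_\epsilon}(\rho)\le\sum_j\operatorname{tr}\Phi_{\mathsf{Test}_j}(\Lambda^\ell\rho)\le(m-\tfrac12)\,2^{-\ell}\operatorname{tr}\rho,$$
as required. ∎

**Theorem 5.9.** *Distinguishing formulas with $\mathrm{val}(x)\ge2/3$ from formulas with $\mathrm{val}(x)\le1/3$ is PSPACE-complete. It remains PSPACE-hard for formulas with three atoms, even with the thresholds $1-2^{-t}$ and $2^{-t}$, where $t\ge2$ is given in unary.*

*Proof.* Membership follows from Theorem 5.1. For hardness, take a game as in Theorem 2.2 and put $x=\bigwedge^{2mt}\mathsf{Test}_\epsilon$. If no strategy wins with probability above $1/2$, then Lemma 5.8 gives $\mathrm{val}(x)\le(1-\frac1{2m})^{2mt}\le2^{-t}$.

Suppose that some strategy always wins. We build a signal tree whose nodes are either *waiting* or *playing*, and each carry a history $h$ of values for $z_1,\dots,z_{|h|}$. The root is waiting, with empty history and label $0$.

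- A waiting node has two children. Child $0$ is waiting with empty history. Child $1$ is playing with the same history as its parent.
- A playing node with $|h|=n$ is a leaf. Otherwise, it has a waiting child with label $s$ and history $hs$ for each permitted value $s$ of the next variable. Both values are permitted for a random variable, and only the strategy's choice for a chosen one.

Cut this tree off at depth $2m^2t(2n+1)$, which bounds the number of occurrences of $\mathsf{Send}_s$ and $\mathsf{Ask}$ met in one evaluation of $x$.

Consider watched evaluation of $x$ from the root, and suppose that no toss aborts and no $\mathsf{Send}_s$ or $\mathsf{Ask}$ misbehaves. Each $\mathsf{Test}_j$ with $|j|=\ell$ then starts at a waiting node, clears the history, and follows a play of the winning strategy. Some move satisfies $C_j$, so the test yields $\mathrm T$ and ends at a waiting node again. It follows that every $\mathsf{Test}_u$ that is evaluated yields $\mathrm T$, and so does $x$.

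By Lemma 5.6, we get $\mathrm{val}(x)\ge1-|x|\theta-2|x|\sqrt\theta$. Here $|x|$ is polynomial in $m,n,t,k$, and $\theta=2^{-\Omega(k)}$. If $k$ is a sufficiently large constant multiple of $m+n+t$, this is at least $1-2^{-t}$. ∎

# 6 Conclusion

Projective measurements can produce exactly the repetition-proof paths, just as contractive valuation algebras can. The formulas that are false under every interpretation are therefore the same in both settings, and the linear-time test of [1] detects the resulting dead code.

The two settings differ once we ask how reliably a formula can be made true, and here the side-effects themselves matter. Certain truth is exactly as hard as succinct homogeneous semidefinite feasibility. By the time hierarchy theorem it has no polynomial-time test, without any unproved assumption. Probable truth is PSPACE-complete, and the step from polynomial time to PSPACE-hardness occurs between two and three atoms. This gives a precise form to the expectation expressed in [5].

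Two questions remain. The reduction in Chapter 4 uses a growing number of atoms, and we have not determined the complexity of certain satisfiability for three. Also, by Theorem 4.9, certain satisfiability is EXP-complete exactly when SuccinctSDP lies in EXP. A polynomial-time algorithm for exact semidefinite feasibility would imply this.
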